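# The Gain from Adaptive Simulation in the "What-if" Problem with Bounded Performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the expected performance of a simulated system under all members of a known family of input densities at once. The family is totally bounded in $L_1$, the sample performance is an unknown bounded function, and the cost is the number of runs. We measure the expected maximal error over the family, in the worst case over the sample performance. For every integer $r\ge1$, we prove that the error of any adaptive procedure with $n$ runs is matched, within a factor $O(r)$, by a weighted average of $\lceil 10rn^{1+1/r}\rceil$ independent runs from *one fixed density*. The constants do not depend on the family. The result is sharp: for large $n$ and $N\ge n\log^2n$, the largest factor by which $n$ adaptive runs can beat $N$ nonadaptive runs is of order $1+\log n/\log(N/n)$. A weaker bound holds when only the reference parameter can be adapted. We give consequences for Hölder dependence on a second, scalar parameter, for the stochastic counterpart method, and for arbitrary linear operators on the unit ball of $\ell_\infty^m$.

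**Keywords:** Likelihood ratio, "what-if" problem, reference parameter, adaptive sampling, stochastic counterpart.

## 1. Introduction

Consider the expected performance

$$\ell(v,\theta)=\int L(y,\theta)f(y,v)\,\lambda(dy) \tag{1}$$

of a simulated system. The input density $f(\cdot,v)$ is known, whereas each value of the sample performance $L$ costs one run. The "what-if" problem asks for estimates of $\ell$ at all parameter values of interest. For fixed $\theta$, the likelihood ratio (LR) method [10], [19] draws all inputs from one reference density $g$ and reweights the outputs for each $v$. We address three questions:

(i) How much better can a procedure do if it chooses each input after seeing the previous outputs, and processes the data nonlinearly?

(ii) Which criterion for selecting $g$ reflects the true difficulty of the problem?

(iii) What happens if one can only simulate at reference parameter values, that is, with $g=f(\cdot,v_0)$?

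These questions arise from the work of Dussault, Labrecque, L'Ecuyer and Rubinstein [8]. They pose a minimax problem for the reference parameter, suggest splitting the scenarios into groups when one value is inadequate, and let the reference parameter follow the iterates in their algorithms. One would like to know whether any such strategy can be fundamentally better than a single, well-chosen batch of runs.

The sample size that importance sampling needs for one target is studied in [4], and mixtures of sampling densities in [18]. Beh and Morio [3] characterize the density that optimizes the covariance matrix of the LR estimator for a given vector of integrands. For many targets and unknown rewards, upper bounds in related bandit models appear in [7], [9], and [9] has nearly matching lower bounds for three particular families. Those bounds involve the logarithm of the number of scenarios, which can exceed the whole simulation budget.

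Question (i) is also an instance of the adaption problem of information-based complexity. For deterministic algorithms and linear problems, adaption gains at most a factor 2 (see [14]). For randomized algorithms, Heinrich [11] showed that it can gain a *power* of $n$, for parametric integration on the unit ball of $L_p$ with $2<p<\infty$. Polynomial gains with general linear measurements are described in [14], [15]. For bounded integrands, nonadaptive methods are known to be optimal for particular operators [11], [12]. We know of no earlier result that rules out polynomial gains for all operators.

We show that for bounded $L$ the gain is at most polylogarithmic, for every family that is totally bounded in $L_1$. We also find its exact worst-case order when the nonadaptive method has at least $n\log^2n$ runs. The nonadaptive estimator is linear, with weights that may differ from the exact likelihood ratios. The main tool is a random "background" performance function that keeps an adaptive procedure so busy that it cannot concentrate on any additional signal.

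Section 2 gives the model and the comparison theorems, and Section 3 proves them. Section 4 treats the parameter $\theta$, optimization, and general linear operators. Section 5 constructs the families for which adaption gains the most.

## 2. The "What-if" Problem

### 2.1. Adaptive and One-Stage Procedures

Until Section 4 we fix $\theta$ and omit it. Write $f_v=f(\cdot,v)$ for $v\in V$. Logarithms are natural, and $c,C$ denote positive absolute constants.

**Assumption 1** *The measure $\lambda$ on the input space $\mathcal Y$ is $\sigma$-finite and has no atoms. The set $\{f_v:v\in V\}$ is totally bounded in $L_1(\lambda)$. The function $L$ is measurable, and all that is known about it is that $|L|\le1$.*

The condition on the family holds if $V$ is finite. By Scheffé's lemma, it also holds if $V$ is a compact metric space and the $f_v$ are densities depending continuously on $v$ at each $y$. We do not require the $f_v$ to be nonnegative or normalized, so differences and derivatives of densities are allowed.

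A *procedure with $n$ runs* selects inputs $Y_1,\dots,Y_n$ in turn, observes each $L(Y_j)$, and returns a function $\hat\ell$ on $V$. Every choice may depend on the earlier observations and on independent random numbers. Its error is

$$\sup_{|L|\le1}E\sup_{v\in V}|\hat\ell(v)-\ell(v)|,$$

where the quantities involved are assumed measurable. Let $e(n)$ be the infimum of this error over all procedures. Let $e^{\rm non}(n)$ be the infimum over the *nonadaptive* ones, whose inputs do not depend on the observations.

A *one-stage estimator* draws $Y_1,\dots,Y_N$ independently from a density $g$ and returns

$$\bar\ell_N(v)=\frac1N\sum_{j=1}^NL(Y_j)W_v(Y_j). \tag{2}$$

The LR method takes $W_v=f_v/g$. With independent fair signs $\sigma_j$, define

$$F_N(g,W)=\sup_v\|f_v-gW_v\|_1+E\sup_v\Big|\frac1N\sum_{j=1}^N\sigma_jW_v(Y_j)\Big|, \tag{3}$$

and let $\Lambda(N)=\inf_{g,W}F_N(g,W)$. The first term bounds the bias of (2). By the symmetrization and contraction inequalities [16], twice the second term bounds its expected maximal fluctuation. Thus (2) has error at most $2F_N(g,W)$, and

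$$e(N)\le e^{\rm non}(N)\le2\Lambda(N). \tag{4}$$

### 2.2. Selecting the Reference Density

Our main result is a converse to (4).

**Theorem 1** *Under Assumption 1, for all integers $n,r\ge1$ and $N\ge10rn^{1+1/r}$,*

$$\Lambda(N)\le104\,r\,e(n).$$

**Remark 1** Let $n\ge2$ and $r=\lceil\log n\rceil$. Then $O(n\log n)$ one-stage runs give error $O(e(n)\log n)$. The expected supremum of a signed sum does not decrease when terms are added, so $\Lambda(n)\le(N/n)\Lambda(N)$ for $N\ge n$. Hence

$$\frac{c\,\Lambda(n)}{\log^2n}\le e(n)\le2\Lambda(n).$$

The criterion (3), which does not involve $L$, therefore answers question (ii) up to logarithmic factors. In particular, adaption and nonlinear processing never improve the polynomial order of convergence.

For question (iii), let $\mathcal G$ be a set of probability densities, for example $\{f(\cdot,v_0):v_0\in V\}$. A *$\mathcal G$-procedure* adaptively selects a member of $\mathcal G$ at each step and receives an input drawn from it. Let $e_{\mathcal G}(n)$ be the infimum of the errors of such procedures, and put $\phi=\sup_v\|f_v\|_1$.

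**Theorem 2** *Let Assumption 1 hold and let $\mathcal G$ be totally bounded in $L_1(\lambda)$. Let $n,r\ge1$ and $N\ge20r^2n^{1+2/r}$ be integers, and let $\epsilon>e_{\mathcal G}(n)$. There are weights $W$ and a finite mixture $g$ of members of $\mathcal G$ such that (2), truncated to $[-\phi,\phi]$, has error at most $304r^2\epsilon$.*

**Remark 2** If $|L(y)|\le H(y)$ for a known positive function $H$, both theorems apply to $L/H$ and $Hf_v$, provided that the functions $Hf_v$ form a totally bounded set. For the total of bounded rewards over a regenerative cycle, $H$ can be a multiple of the cycle length, when that length is a known function of the input.

## 3. Proof of the Comparison Theorems

### 3.1. Reduction to a Finite Model

Let $I$ and $V$ be finite, let $t_v\in\mathbb R^I$, and put $Tx=(\langle t_v,x\rangle)_{v\in V}$. We write $\|\cdot\|$ for the maximum norm on $\mathbb R^V$, and $Q=[-1,1]^I$. Let $\mathcal G$ be a finite set of probability vectors on $I$.

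In the *sign model*, a vector $h\in Q$ is unknown. At each of $n$ steps, a procedure selects $g\in\mathcal G$. It receives an index $i$ drawn from $g$ and a fresh random sign with mean $h_i$. Its error is $\sup_hE_h\|\hat\ell-Th\|$. We define $F_N$ by (3), with counting measure on $I$ and $f_v=t_v$.

**Proposition 1** *Suppose that a procedure with $n$ steps in the sign model has error at most $\epsilon>0$, and let $r\ge1$ be an integer.*

*(a) If $\mathcal G$ consists of the unit vectors and $N\ge10rn^{1+1/r}$, then $F_N(g,W)\le104r\epsilon$ for some $g$ and $W$.*

*(b) For any $\mathcal G$, if $N\ge20r^2n^{1+2/r}$, then $F_N(g,W)\le152r^2\epsilon$ for some $W$ and some $g$ in the convex hull of $\mathcal G$.*

We first deduce the theorems, using the random sign functions of Bakhvalov [2].

**Proof of Theorems 1 and 2:** Take a procedure with error $\epsilon_0$. We may assume that its outputs lie in $[-\phi,\phi]$. Fix $\delta>0$ and replace $\{f_v\}$ by a finite $\delta$-net. Weights for the net extend to $V$ by taking a nearest member, which adds at most $\delta$ to the bias. For Theorem 2, also replace each selected density by a nearest member of a finite $\delta$-net of $\mathcal G$. By coupling, this adds at most $n\phi\delta$ to the error.

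After passing to an equivalent measure, we may assume that $\lambda$ is a probability. Partition $\mathcal Y$ into finitely many cells $C_i$ of positive measure, so that each function in the nets is within $\delta$ in $L_1$ of its cellwise average. Put $t_v(i)=\int_{C_i}f_v\,d\lambda$.

Subdivide the cells into small sets $D$. For $h\in Q$, let $L_h$ take independent values $\pm1$ on these sets, with mean $h_i$ inside $C_i$. Then

$$E\max_v\Big|\int L_hf_v\,d\lambda-\langle t_v,h\rangle\Big|\le\sum_v\Big(\sum_D\Big(\int_Df_v\,d\lambda\Big)^2\Big)^{1/2}.$$

Since $\lambda$ has no atoms, the subdivision can be chosen to make this at most $\delta$.

The action of the procedure on $L_h$ can be reproduced in the sign model. An input in $C_i$ is answered by a fresh sign with mean $h_i$, unless its set $D$ was visited before, in which case the earlier answer is repeated. For a $\mathcal G$-procedure, the sign model supplies the cell, and we draw the input from the selected density conditioned on that cell. The resulting procedure has error at most $\epsilon_0+(1+n\phi)\delta$.

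Apply Proposition 1, and regard its $g$ and $W$ as a density and weights that are constant on cells. Returning to the original family adds at most $2\delta$ to $F_N$. Letting $\delta\to0$ and $\epsilon_0\to e(n)$ proves Theorem 1.

In case (b), this density is within $\delta$ of a mixture of members of the original $\mathcal G$. Sampling from that mixture instead changes the error of the truncated estimator by at most $N\phi\delta$. Since $N$ does not depend on $\delta$, Theorem 2 follows by taking $\epsilon_0<\epsilon$ and $\delta$ small. ∎

### 3.2. Proof of the Proposition

Products of vectors are coordinatewise. For $p\in\mathbb R_+^I$, put

$$p(B)=\sum_{i\in B}p_i,\qquad|p|=p(I),\qquad\langle x,x'\rangle_p=\sum_ip_ix_ix_i',\qquad\|x\|_p^2=\langle x,x\rangle_p.$$

Let $P_h$ be the law of the complete record of the procedure, including its random numbers. Let $n_i(h)$ be the expected number of draws of index $i$. The vector $(n_i(h)/n)_i$ lies in the convex hull of $\mathcal G$. Put $p^0=(n_i(0))_i$.

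The relative entropy between signs with means $x$ and $x'$ is at most $(x-x')^2/(1-x'^2)$. The chain rule therefore gives

$$D(P_h\|P_{h'})\le\frac43\sum_in_i(h)(h_i-h_i')^2\qquad\text{if }\|h'\|_\infty\le\tfrac12. \tag{5}$$

We need four lemmas.

**Lemma 1** *For all $x\in\mathbb R^I$, one has $\|Tx\|\le8\epsilon\max(\|x\|_\infty,\|x\|_{p^0})$.*

**Proof:** By homogeneity, assume that the maximum is 1. Then (5) gives $D(P_0\|P_{x/2})\le1/3$. By Pinsker's inequality, the measure $\min(P_0,P_{x/2})$ has mass at least $1/2$. Integrating $\|Tx\|/2\le\|\hat\ell\|+\|\hat\ell-Tx/2\|$ against it gives $\|Tx\|/4\le2\epsilon$. ∎

Lemma 1 is useful for signals that are too weak to be noticed. For a stronger signal $h$, the weights $n_i(h)$ in (5) can move toward the places where $h$ is large. The next lemma, which is the central step, replaces them by one vector $p$ that serves for all signals. We write $\mathcal I(X;U)$ for mutual information.

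**Lemma 2** *Let $B\subset I$ be covered by the supports of the members of $\mathcal G$, with $g(B)\le\gamma$ for all $g\in\mathcal G$. Let $b>0$. There are a vector $\omega\in\mathbb R_+^I$ and a nonnegative combination $p$ of members of $\mathcal G$ such that*

$$\langle g,\omega\rangle\le b\quad(g\in\mathcal G),\qquad|p|\le\frac{n\gamma}{3b},$$

*and the following holds. For every random vector $X\in Q$ that vanishes outside $B$, one can construct an observation $U$ and a function $M\in Q$ of $U$, with $M$ independent of $X$ and $EM_i=e^{-\omega_i}$, such that*

$$\mathcal I(X;U)\le E\|X\|_p^2,\qquad E\big\|T\big(MX-M\,E[X\mid U]\big)\big\|\le10\epsilon. \tag{6}$$

**Proof:** *The background.* For $x\in[-1,1]$, define

$$\varphi(x)=\tfrac12\big(1-\sqrt{1-x^2}\big),\qquad z(x)=1-\varphi(x)+\tfrac{\sqrt{-1}}2\,x.$$

Direct calculation gives

$$|z(x)|^2=1-\varphi(x),\qquad|z(x)-1|^2=\varphi(x)\le x^2/2. \tag{7}$$

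Choose $\delta\in(0,1]$ with $\delta\max_v\|t_v\|_1\le\epsilon$. Let $\mathcal C$ be the finite set of nonzero vectors in $Q\cap(\delta\mathbb Z)^I$ that vanish outside $B$. For a family $\Pi=(\Pi_u)_{u\in\mathcal C}$ of nonnegative integers, form the product of Riesz type

$$\Psi_i(\Pi)=\prod_{u\in\mathcal C}z(u_i)^{\Pi_u},\qquad h(\Pi)=\tfrac12\operatorname{Im}\Psi(\Pi)\in\tfrac12Q.$$

We write $\Pi\oplus u$ and $\Pi\ominus u$ for the result of raising or lowering $\Pi_u$ by one, and set $\Pi\oplus0=\Pi$. By (7), for each $i$,

$$\sum_{u:\,\Pi_u>0}\Pi_u\,|\Psi_i(\Pi)-\Psi_i(\Pi\ominus u)|^2=\sum_{u:\,\Pi_u>0}\Pi_u\,\varphi(u_i)\,|\Psi_i(\Pi\ominus u)|^2\le\mathbf 1_B(i). \tag{8}$$

Indeed, take independent events, $\Pi_u$ of which have probability $\varphi(u_i)$ for each $u$. The middle expression is the probability that exactly one of them occurs.

For $\mu\in\mathbb R_+^{\mathcal C}$, let the $\Pi_u$ be independent Poisson variables with means $\tilde\mu_u=(\mu_u+\mu_{-u})/2$. Define

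$$\Gamma_\mu(u)=\tfrac12E\Big[D(P_{h(\Pi\oplus u)}\|P_{h(\Pi)})+D(P_{h(\Pi\oplus(-u))}\|P_{h(\Pi)})\Big].$$

The integrand is bounded by (5), so $\Gamma_\mu$ is continuous in $\mu$. We use the Poisson (Mecke) identity $\tilde\mu_uE\,G(\Pi\oplus u)=E[\Pi_uG(\Pi)]$, followed by (5) and (8), to obtain

$$\sum_u\mu_u\Gamma_\mu(u)=E\sum_{u:\,\Pi_u>0}\Pi_u\,D(P_{h(\Pi)}\|P_{h(\Pi\ominus u)})\le\frac13E\sum_{i\in B}n_i(h(\Pi))\le\frac{n\gamma}3. \tag{9}$$

*The choice of $\mu$.* Put $\omega_i(\mu)=\sum_u\mu_u\varphi(u_i)$ and

$$\mathcal M=\{\mu\ge0:\langle g,\omega(\mu)\rangle\le b\text{ for all }g\in\mathcal G\}.$$

This is a compact convex set, by the covering assumption. By Brouwer's theorem, the map that sends $\mu\in\mathcal M$ to the Euclidean projection of $\mu+\Gamma_\mu$ on $\mathcal M$ has a fixed point. Fix such a $\mu$, and let $\omega=\omega(\mu)$.

The fixed point property says that $\mu$ maximizes the linear function $\mu'\mapsto\sum_u\mu_u'\Gamma_\mu(u)$ over $\mathcal M$. By (9), the maximum is at most $n\gamma/3$. Linear programming duality gives multipliers $\alpha_g\ge0$ with $b\sum_g\alpha_g\le n\gamma/3$ such that $p=\sum_g\alpha_gg$ satisfies

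$$\Gamma_\mu(u)\le\sum_ip_i\varphi(u_i)\le\tfrac12\|u\|_p^2\qquad\text{for every }u\in\mathcal C. \tag{10}$$

*The observation.* Round each coordinate of $X$ toward zero to a multiple of $\delta$, and call the result $u$. Draw $\Pi$ independently of $X$. Run the procedure twice, independently, on $h(\Pi\oplus u)$ and $h(\Pi\oplus(-u))$. Let $U$ consist of $\Pi$ and the two records, and let $M=\operatorname{Re}\Psi(\Pi)$. Since $\tilde\mu$ is symmetric,

$$E\Psi_i(\Pi)=\exp\sum_{u'\in\mathcal C}\tilde\mu_{u'}(z(u_i')-1)=e^{-\omega_i},$$

so $M$ has the required mean.

Compare the law of $(X,U)$ with the law obtained by running the procedure both times on $h(\Pi)$. The latter is a product law, so the relative entropy between the two bounds $\mathcal I(X;U)$. This relative entropy equals $2E\Gamma_\mu(u)$, where $\Gamma_\mu(0)=0$. Thus (10) gives the first part of (6).

Finally, $h(\Pi\oplus u)-h(\Pi\oplus(-u))=Mu/2$. If $\hat\ell_+$ and $\hat\ell_-$ are the two outputs, then $\Delta=2(\hat\ell_+-\hat\ell_-)$ satisfies $E\|\Delta-T(Mu)\|\le4\epsilon$. By the choice of $\delta$, $E\|\Delta-T(MX)\|\le5\epsilon$. Both $\Delta$ and $M$ are functions of $U$, so Jensen's inequality also gives $E\|\Delta-T(M\,E[X\mid U])\|\le5\epsilon$. The second part of (6) follows. ∎

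Now let $g$ be a probability vector, $q=Ng$, and $A\subset I$. Let $\mathcal S(A)$ be the class of random vectors $X\in Q$ that vanish outside $A$ and satisfy

$$E\exp\langle x,X\rangle_q\le\exp\big(\tfrac35\|x\|_q^2\big)\qquad\text{for all }x\in Q. \tag{11}$$

This class is preserved by conditional expectation, by Jensen's inequality. It is also preserved by multiplication by an independent random vector in $Q$, as one sees by conditioning on that vector.

The next lemma constructs the weights by duality. Related comparisons of linear estimators with optimal ones, for a fixed experiment, are due to Donoho [6] for one functional and to Juditsky and Nemirovski [13] for certain vector problems.

**Lemma 3** *For the vectors $t_v\mathbf 1_A$, there are weights $W$ with*

$$F_N(g,W)\le2\sup_{X\in\mathcal S(A)}E\|TX\|.$$

**Proof:** Draw $i_1,\dots,i_N$ independently from $g$, and let $Z=\sum_j\sigma_j\mathbf 1_{\{i_j\}}\in\mathbb R^I$. Since $\cosh x-1\le3x^2/5$ on $[-1,1]$,

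$$E\exp\langle x,Z\rangle=\Big(\sum_ig_i\cosh x_i\Big)^N\le\exp\big(\tfrac35\|x\|_q^2\big)\qquad(x\in Q). \tag{12}$$

Let $\mathcal T=\{\pm t_v\mathbf 1_A:v\in V\}$, and consider the finite linear program

$$F^*=\min_{(w_t)}\Big\{\max_{t\in\mathcal T}\|t-qw_t\|_1+E\max_{t\in\mathcal T}\langle w_t,Z\rangle\Big\}.$$

Given a solution, put $W_v=N(w_t-w_{-t})/2$ with $t=t_v\mathbf 1_A$. The bias term does not increase, and

$$|\langle W_v,Z\rangle|/N\le\tfrac12\max_t\langle w_t,Z\rangle+\tfrac12\max_t\langle w_t,-Z\rangle.$$

As $Z$ is symmetric, $F_N(g,W)\le F^*$.

The expression in braces is the maximum of

$$\sum_t\langle s_t,t-qw_t\rangle+E\sum_t\zeta_t(Z)\langle w_t,Z\rangle$$

over vectors $s_t$ with $\sum_t\|s_t\|_\infty\le1$ and probability vectors $\zeta(Z)$ on $\mathcal T$. By the minimax theorem, there are such $s$ and $\zeta$ with

$$qs_t=E[\zeta_t(Z)Z]\quad(t\in\mathcal T),\qquad F^*=\sum_t\langle s_t,t\rangle.$$

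Let $\pi_t=E\zeta_t(Z)$, and choose a probability vector $\pi'$ with $\pi_t'\ge\|s_t\|_\infty$. Draw a label $J\in\mathcal T$ from $(\zeta(Z)+\pi')/2$, and put

$$X=\mathbf 1_A\,s_J/(\pi_J+\pi_J')\in Q.$$

We have $P(J=t)=(\pi_t+\pi_t')/2$ and $E[Z\mathbf 1_{\{J=t\}}]=qs_t/2$. Hence $qX=\mathbf 1_AE[Z\mid J]$, and (12) with Jensen's inequality shows that $X\in\mathcal S(A)$. Finally, $E\|TX\|\ge E\langle J,X\rangle=F^*/2$. ∎

It remains to bound this supremum. We use the entropy inequality to control a test vector chosen from the data, as in [20]. We then iterate over scales, a device familiar from the duality theory of metric entropy [1].

**Lemma 4** *Let $B,\omega,p$ be as in Lemma 2. Let $k\ge1$ be an integer and $\kappa\ge1$. Put $\tilde p=p+p^0$ and $A=\{i\in B:\omega_i\le1/(2k)\}$. If $|\tilde p|\le\kappa^k$ and $q\ge\frac52\kappa\tilde p$, then*

$$\sup_{X\in\mathcal S(A)}E\|TX\|\le(20k+32)\epsilon.$$

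**Proof:** Let $\mathcal S_j=\{X\in\mathcal S(A):E\|X\|_{\tilde p}^2\le\kappa^j\}$ and $\Phi_j=\sup_{X\in\mathcal S_j}E\|TX\|<\infty$. Then $\mathcal S_k=\mathcal S(A)$, and Lemma 1 gives $\Phi_0\le16\epsilon$.

Take $X\in\mathcal S_j$ with $j\ge1$. Obtain $U$ and $M$ from Lemma 2, and let $\bar X=E[X\mid U]$. The entropy inequality states that $E_P\psi\le D(P\|P')+\log E_{P'}e^\psi$. Apply it to the joint law $P$ of $(X,U)$, the product $P'$ of its marginals, and

$$\psi=\langle\bar X,X\rangle_q-\tfrac35\|\bar X\|_q^2.$$

By (11), $E_{P'}e^\psi\le1$, whereas $E_P\psi=\frac25E\|\bar X\|_q^2$. Therefore

$$\kappa E\|\bar X\|_{\tilde p}^2\le\tfrac25E\|\bar X\|_q^2\le\mathcal I(X;U)\le\kappa^j.$$

Since $M\bar X=E[MX\mid U]$ and $M\in Q$, it follows that $M\bar X\in\mathcal S_{j-1}$.

Put $\rho=EM$. By independence, Jensen's inequality and (6),

$$E\|T(\rho X)\|\le E\|T(MX)\|\le10\epsilon+\Phi_{j-1}.$$

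On $A$ we have $0\le1-\rho_i\le1/(2k)$, so $2k(1-\rho)X\in\mathcal S_j$. Splitting $X=\rho X+(1-\rho)X$ gives

$$\Phi_j\le10\epsilon+\Phi_{j-1}+\Phi_j/(2k).$$

Since $(1-1/(2k))^{-k}\le2$, iteration yields $\Phi_k\le2(10k+16)\epsilon$. ∎

We can now finish the proof of Proposition 1. Put $\kappa=2n^{1/r}$, so that $\kappa^r\ge2rn$.

For (a), apply Lemma 2 with $B=I$, $\gamma=1$ and $b=1/(2r)$, and take $k=r$. Because $\mathcal G$ consists of the unit vectors, every $\omega_i$ is at most $b$, so $A=I$. Moreover,

$$|\tilde p|\le2rn/3+n\le2rn\le\kappa^r.$$

With $g=\tilde p/|\tilde p|$, the assumption on $N$ gives $Ng\ge\frac52\kappa\tilde p$. Lemmas 3 and 4 yield $F_N(g,W)\le(40r+64)\epsilon\le104r\epsilon$.

For (b), take $k=r+1$, and let $B_1$ be the union of the supports of the members of $\mathcal G$. For $s=1,\dots,r$, apply Lemma 2 to $B_s$ with $\gamma=\kappa^{1-s}$ and $b=\kappa^{-s}/(2k)$. Let $A_s$ and $\tilde p_s$ be as in Lemma 4, and put $B_{s+1}=B_s\setminus A_s$. By Markov's inequality, every member of $\mathcal G$ gives $B_{s+1}$ mass at most $2kb=\kappa^{-s}$, as the next step requires. Also,

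$$|\tilde p_s|\le2kn\kappa/3+n\le2rn\kappa\le\kappa^k.$$

Let $g$ be proportional to $\sum_s\tilde p_s$. It lies in the convex hull of $\mathcal G$, and the assumption on $N$ gives $Ng\ge\frac52\kappa\tilde p_s$ for all $s$. Lemmas 3 and 4 provide weights for each $A_s$, and we add them.

The remaining set $B^*=I\setminus\bigcup_sA_s$ satisfies $p^0(B^*)\le n\kappa^{-r}\le1$. Lemma 1 then gives $\|t_v\mathbf 1_{B^*}\|_1\le8\epsilon$ for all $v$. Altogether,

$$F_N(g,W)\le r(40k+64)\epsilon+8\epsilon\le152r^2\epsilon.\qquad∎$$

## 4. Some Consequences

### 4.1. A Second Parameter in the Sample Performance

Suppose that $\theta$ ranges over a finite set $\Theta$ and that only $|L|\le1$ is known. Theorem 1 then applies directly on $\mathcal Y\times\Theta$, with scenarios indexed by $V\times\Theta$. The competing procedures may move $\theta$ adaptively and use common random numbers. The theorem also covers some regularity in $\theta$.

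**Corollary 1** *Let $\lambda$ and the densities $f_v$ satisfy Assumption 1. Let $\Theta=[0,1]$ and $0<\alpha<1$. Consider the measurable $L$ with $|L|\le1$ and $|L(y,\theta)-L(y,\theta')|\le|\theta-\theta'|^\alpha$. Let $e_\alpha(n)$ be the optimal error over $V\times\Theta$ for this class, with $n\ge2$ adaptive evaluations of $L$. Then a linear nonadaptive procedure with at most $C_\alpha n\log^2n$ runs has error at most $C_\alpha e_\alpha(n)\log n+2/n$, where $C_\alpha$ depends only on $\alpha$.*

**Proof:** We use the Faber–Schauder expansion, as in [5]. Let $J=\lceil\alpha^{-1}\log_2n\rceil$. The piecewise linear interpolant of $L(y,\cdot)$ with mesh $2^{-J}$ is within $1/n$ of $L(y,\cdot)$. Write it as $\sum_kc_k(y)\psi_k(\theta)$. Here the $\psi_k$ are $\theta$, $1-\theta$, and the tent functions of height $2^{-j\alpha}$ on the dyadic intervals of length $2^{-j}$, $0\le j<J$. Each $c_k(y)$ lies in $[-1,1]$ and is a linear combination of at most three values of $L(y,\cdot)$.

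Conversely, for arbitrary $|c_k|\le1$, the terms of level $j$ add up to a function bounded by $2^{-j\alpha}$ with Lipschitz constant at most $2^{1+j(1-\alpha)}$. The whole sum, divided by a constant depending on $\alpha$, thus belongs to our class. Each of its values involves at most $J+2$ coefficients.

Hence the problem with unknown $(y,k)\mapsto c_k(y)$ and kernels $f_v(y)\psi_k(\theta)$ has optimal error at most $C_\alpha e_\alpha(n)$ with $n'=(J+2)n$ runs. Apply Theorem 1 to it with $r=\lceil\log n'\rceil$. ∎

The resulting method combines second differences in $\theta$, computed with common random numbers, with reweighting in $v$. It is a multilevel scheme of the kind used in [12].

### 4.2. Optimization

Let $V$ be finite. Suppose that we must minimize $\ell(v)+c(v)$ for costs $c:V\to(-\infty,\infty]$, not identically infinite, that are specified after the simulation. A *rule* assigns a solution $\hat v(c)$ to each cost. Its loss is the largest optimality gap over all $c$. A single stochastic counterpart is nearly optimal for this task.

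**Corollary 2** *Let Assumption 1 hold with $V$ finite. Suppose that $n$ adaptive runs produce a rule with worst-case expected loss less than $\epsilon$. If $N\ge10rn^{1+1/r}$, there is a sample function $\bar\ell_N$ of the form (2) such that minimizing $\bar\ell_N+c$ has worst-case expected loss at most $416r\epsilon$.*

**Proof:** Fix $v_1\in V$. For $v\ne v_1$, consider the costs with $c(v_1)=s$, $c(v)=0$, and $c=\infty$ elsewhere. A rule with loss $R$ selects $v$ if $s>\ell(v)-\ell(v_1)+R$, and selects $v_1$ if $s<\ell(v)-\ell(v_1)-R$. The infimum of the rational $s$ at which it selects $v$ therefore estimates $\ell(v)-\ell(v_1)$ within $R$.

Theorem 1, applied to the kernels $f_v-f_{v_1}$, gives a one-stage estimator of these differences with error at most $208r\epsilon$. The optimality gap of a sample minimizer is at most twice the maximal estimation error. ∎

The corollary does not address a single cost known in advance. For that task, adaption can give polynomial gains in the related linear bandit model [17].

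### 4.3. General Linear Problems

Neither the absence of atoms nor the maximum norm is essential.

**Corollary 3** *Let $S$ be a linear map from $\mathbb R^m$ into any normed space. Let $e(n,S)$ and $e^{\rm non}(n,S)$ be the optimal worst-case expected errors for approximating $Sx$, $x\in[-1,1]^m$, by adaptive and nonadaptive randomized algorithms that read at most $n$ coordinates. For integers $n,r\ge1$ and $N\ge10rn^{1+1/r}$,*

$$e^{\rm non}(N+n,S)\le Cr\,e(n,S).$$

**Proof:** Run an algorithm with error $\epsilon$ on a vector $\sigma$ of fair signs. Given its record, the unread signs are still independent and fair. By symmetry and averaging, there is a fixed set $I$ that omits at most $n$ coordinates and satisfies $E\|S(\sigma\mathbf 1_I)\|\le\epsilon$.

For $h\in[-1,1]^I$, let $x$ consist of independent signs with means $h_i$ on $I$. Extend both vectors by zero. Symmetrization gives $E\|S(x-h)\|\le2\epsilon$, so the algorithm estimates $Sh$ in the sign model with error at most $3\epsilon$.

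Choose finitely many functionals of norm at most 1 whose maximal modulus is at least half the norm on the range of $S$. Proposition 1(a) estimates their values on the contribution of $I$, with error at most $624r\epsilon$. Read the other coordinates exactly, and return an element of the range that best fits the resulting estimates. This costs a further factor of at most 4. ∎

## 5. The Largest Gain from Adaption

Let $G(n,N)$ be the smallest number such that $e^{\rm non}(N)\le G(n,N)\,e(n)$ for every family satisfying Assumption 1.

**Theorem 3** *For all sufficiently large $n$ and all $N\ge n\log^2n$,*

$$c\Big(1+\frac{\log n}{\log(N/n)}\Big)\le G(n,N)\le C\Big(1+\frac{\log n}{\log(N/n)}\Big).$$

*The lower bound holds already for finite families of probability densities and adaptive procedures with two stages.*

The lower bound comes from the following example. Its procedure estimates norms first and then allocates the remaining runs, as do those of Heinrich [11] and Maiti, Xu and Jamieson [17]. The additional feature is a hierarchy in which a signal detected at one level shows where to sample at all lower levels.

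**Example 1** Fix integers $d\ge1$ and $\beta\ge2$. The input space has $d$ levels. Each level consists of $\beta^d$ cells, and each cell is a copy of $[0,1]$ with Lebesgue measure. The cells of level $j$ are grouped into regions of $\beta^j$ cells, indexed by $\{1,\dots,\beta\}^{d-j}$.

A *chain* is a word $a\in\{1,\dots,\beta\}^{d-1}$. At level $j$ it uses the region $R_j(a)$ indexed by its first $d-j$ letters. Assign distinct Rademacher functions $\chi_a$ to the chains, and copy them on every cell. They take the values $\pm1$, have mean zero, and are orthonormal.

A scenario $v=(a,\sigma)$ consists of a chain and a sign $\sigma_C$ for each cell $C$ in its regions. Its density is

$$f_v(y)=\frac{1+\sigma_C\chi_a(y)}{d\beta^j}\qquad(y\in C\subset R_j(a)),$$

and zero elsewhere. Let $\bar L_R$ be the average of $L$ on $R$, and let $x_{a,C}=\int_CL\chi_a$. Then

$$\ell(a,\sigma)=\frac1d\sum_{j=1}^d\Big(\bar L_{R_j(a)}+\beta^{-j}\sum_{C\subset R_j(a)}\sigma_Cx_{a,C}\Big). \tag{13}$$

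**Lemma 5** *In Example 1, $e^{\rm non}(N)\ge1/2$ for $N\le d\beta^d/2$. A two-stage procedure with at most $72d^8\beta^{d-1}\log\beta$ runs has error at most $6/d$.*

**Proof:** Choose a chain $a$ uniformly, together with independent fair signs $\tau_C$. Let $L=\tau_C\chi_a$ on the cells of that chain, and $L=0$ elsewhere. Give each of its cells at level $j$ the weight $1/(d\beta^j)$, and let $w$ be the total weight of those that a nonadaptive procedure does not visit.

A fixed cell of level $j$ belongs to the chain with probability $\beta^{j-d}$. Hence $Ew\ge1-N/(d\beta^d)\ge1/2$. Reversing the signs of the unvisited cells preserves both the observations and the law of $\tau$. It changes the performance of the scenario $(a,\tau)$ by $2w$. The average error is thus at least $Ew$.

For the adaptive procedure, define

$$H_{a,j}=\beta^{-j}\sum_{C\subset R_j(a)}x_{a,C}^2.$$

Bessel's inequality in each cell gives

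$$\sum_aH_{a,j}\le\beta^{d-j}. \tag{14}$$

Put $m=\lceil10d^5\log\beta\rceil$ and proceed as follows.

1. In every region, repeat $m$ times: choose a uniform cell and two independent uniform points $y,y'$ in it. Estimate $\bar L_R$ by averaging $L(y)$. For every chain using the region, estimate $H_{a,j}$ by averaging $L(y)\chi_a(y)L(y')\chi_a(y')$. *Flag* $(a,j)$ if this estimate exceeds $2/d^2$.
2. For each flagged $(a,j)$, draw $m$ uniform points in every cell of $R_k(a)$, for all $k<j$. Each cell is treated at most once. Estimate its coefficients $x_{a,C}$ by sample averages.
3. Let $j(a)$ be the highest flagged level of chain $a$, or 0 if there is none. Evaluate (13) with the estimated region averages, the estimated coefficients at levels below $j(a)$, and zero for the other coefficients. Truncate the result to $[-1,1]$.

If the stated budget would be exceeded, return zero.

Imagine the second-stage points drawn in advance for all cells. There are at most $3d\beta^{2d}$ sample averages, each unbiased and formed from $m$ independent variables in $[-1,1]$. By Hoeffding's inequality, all are accurate within $d^{-2}$, except with probability at most $6d\beta^{2d}e^{-m/(2d^4)}\le1/d$. Suppose that they are all accurate.

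A flagged pair then has $H_{a,j}>d^{-2}$. By (14), there are at most $d^2\beta^{d-j}$ such pairs at level $j$, and each requires at most $2\beta^{j-1}$ cells. The two stages therefore use at most

$$4m\beta^{d-1}+2md^3\beta^{d-1}\le72d^8\beta^{d-1}\log\beta$$

runs, so the budget is respected.

For any scenario, the error in the coefficient term of (13) is at most $d^{-2}$ at each level below $j(a)$, and at most 1 at level $j(a)$. At each higher level it is at most $H_{a,j}^{1/2}\le\sqrt3/d$. The total error is at most $d^{-2}+(1+\sqrt3)/d\le4/d$. The exceptional event adds at most $2/d$ to its expectation. ∎

**Proof of Theorem 3:** Put $K=N/n\ge\log^2n$. For the upper bound, take $r=\lceil3\log n/\log K\rceil$. Then $n^{1/r}\le K^{1/3}$, and $10r\le K^{2/3}$ for large $n$. Apply Theorem 1 and (4).

For the lower bound, let $d=\lfloor\log n/(20\log K)\rfloor$. If $d<2$, it suffices to show that $G(n,N)\ge1/2$. This follows from Example 1 with one level and $\beta=2N$, since $e(n)\le1$.

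If $d\ge2$, take $\beta=\lceil N^{1/d}\rceil$. Then $N\le d\beta^d/2$, so $e^{\rm non}(N)\ge1/2$. We have $N^{1/d}\ge K^{20}$ and $d\le K^{1/2}$, which gives $\beta^d\le2N$ for large $n$. Since $\log\beta\le\beta^{1/2}$, the two-stage procedure needs at most

$$72K^4\cdot2Kn\cdot K^{-10}\le n$$

runs. Hence $e(n)\le6/d$ and $G(n,N)\ge d/12$. ∎

In particular, for each fixed $s\ge2$, the largest gain over $n\log^sn$ nonadaptive runs is of order $\log n/\log\log n$. For each fixed $\delta>0$, the gain over $n^{1+\delta}$ nonadaptive runs is bounded.

Three issues remain open.

1. For equal budgets, our results place $G(n,n)$ between $c\log n/\log\log n$ and $C\log^2n$.
2. We do not know whether the factor $r^2$ in the error bound of Theorem 2 can be reduced to $r$.
3. We have counted simulation runs only. The reference density comes from a fixed point, and the weights from a linear program that may be very large. Efficient minimization of (3) for structured models, such as queueing networks, is a separate problem.
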